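# Smooth Kolmogorov–Arnold Representations from One Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension-free approximation rates of Kolmogorov–Arnold networks depend on how many derivatives their edge functions have, and extra depth or width is thought to buy more of them. We show that, for a smooth target and away from a nowhere dense set, it can buy only the first. If a network with measurable edge functions and $C^1$ hidden nodes computes a $C^\infty$ function, then the *same graph* computes it with $C^\infty$ edge functions near every point of a dense open set. If the target is analytic, the edge functions can be taken analytic, and the set has full measure. The result holds for every feedforward graph, without genericity or identifiability assumptions. It fails for Lipschitz hidden nodes, and the exceptional set cannot be removed. As an application, we confirm a depth separation suggested by Liu et al.

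## 1 Introduction

*Superposition* builds functions of many variables from addition and functions of one variable. Kolmogorov [1] showed that two layers suffice for every continuous function on a cube, but the univariate functions in his construction are too irregular to be learned in practice [2].

Kolmogorov–Arnold networks (KANs) [3] allow arbitrary depth and width in the hope of obtaining smoother functions. If a target has a representation with $C^{k+1}$ edge functions, then splines on $G$ grid points approximate it with error $O(G^{-k-1})$ in any dimension [3, Theorem 2.1]. Statistical rates for compositional models likewise depend on the smoothness of hidden components [4]. This suggests a trade-off, in which each additional derivative may require a larger network.

To illustrate it, Liu et al. [3, Section 2.3] consider

$$f_\star(x)=\exp\big(\sin(x_1^2+x_2^2)+\sin(x_3^2+x_4^2)\big). \tag{1}$$

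This function has a smooth three-layer representation and a continuous two-layer one. They suggest that it has no smooth two-layer representation, but leave this open. More generally, for a given smooth target, how does the required architecture depend on the number of derivatives demanded of the edges?

We settle the local form of this question for all architectures. Our contributions are as follows:

- We define the smoothness hierarchy of an architecture, covering both KANs and multilayer perceptrons with learnable activations (Sections 3.1 and 3.2).
- We prove that the hierarchy collapses at $C^1$: smooth or analytic edges require no additional node or edge (Section 3.3).
- We prove that $f_\star$ has no two-layer representation of any width with $C^1$ inner and measurable outer functions, and we show where the collapse fails (Section 4).

## 2 Related Work

**Limits of smooth superposition.** Ostrowski [5] used algebraic differential equations to exclude smooth representations of particular functions. Filom et al. [6] derive such equations for neural architectures with $C^\infty$ activations. These arguments differentiate the hidden functions a number of times that grows with the network. Vitushkin and Henkin [7] work with one derivative, but treat linear superpositions whose inner functions are fixed in advance. Fridman [8] showed that Kolmogorov's inner functions can be Lipschitz. None of these results turns a rough representation into a smooth one.

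**Automatic smoothness.** The closest results concern sums of ridge functions, which have one hidden layer of *linear* nodes. Buhmann and Pinkus [9] showed that a sufficiently smooth sum of locally integrable ridge functions with distinct directions has smooth summands. Aliev and Ismailov [10] treat arbitrarily behaved summands. The general question belongs to the second part of Hilbert's fifth problem, on the regularity of solutions of functional equations. Járai's theory [11] gains regularity by averaging, mainly for equations in which the unknown functions are not nested and are determined by the remaining terms. We allow arbitrary nesting and arbitrary non-uniqueness.

**Techniques.** Linear independence along level sets is central to [7]. Wiedemer et al. [12] recover the hidden components of a known composition by pooling its Jacobian over points that share one component, and then integrating a first-order system. Steps 3(b) and 8 of our proof use these two devices, with the rank condition derived instead of assumed. Lemma 1 is a known extension theorem for derivations [13], which we reprove. Steps 6–8 draw on classical prolongation and on embedding arguments for differential fields [14, 15]. Appendix B uses ideas from web geometry [16].

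## 3 A framework for automatic smoothness

Throughout, $U\subseteq\mathbb R^n$ is a nonempty open set and $n\ge2$. We write $C^\omega$ for real analytic. Measure always means Lebesgue measure.

### 3.1 Networks

**Definition 1 (Network).** An *architecture* $\mathcal A$ is a finite directed acyclic graph whose sources are the inputs $x_1,\dots,x_n$. One other node, with no outgoing edges, is the output, and the remaining nodes are *hidden*. Some edges may be marked *affine*. A *network* on $\mathcal A$ assigns a function $\varphi_e:\mathbb R\to\mathbb R$ to each edge, affine if $e$ is marked. Writing $v_e$ for the node at which $e$ starts, each non-input node computes

$$v(x)=\sum_{e\text{ into }v}\varphi_e(v_e(x)).$$

A KAN is a layered network without marked edges. A perceptron with a learnable activation at each neuron alternates marked and unmarked edges.

### 3.2 The smoothness hierarchy

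**Definition 2 (Local representation).** A function $f$ has a *$C^k$ representation on $\mathcal A$ at $x_0$* if some network on $\mathcal A$ equals $f$ near $x_0$, with each $\varphi_e$ of class $C^k$ near $v_e(x_0)$. Let $\mathcal S_k(\mathcal A)$ be the set of $f\in C^\infty(U)$ that have such a representation at a dense set of points.

These sets form a hierarchy

$$\mathcal S_0(\mathcal A)\supseteq\mathcal S_1(\mathcal A)\supseteq\mathcal S_2(\mathcal A)\supseteq\dots\supseteq\mathcal S_\infty(\mathcal A).$$

A trade-off between architecture and smoothness means that inclusions in this chain are strict.

### 3.3 Sufficient conditions for a smooth representation

Suppose first that a smooth $f$ equals $\varphi_1(x_1)+\varphi_2(x_2)+\varphi_3(x_1+x_2)$, with continuous $\varphi_i$. Averaging over the level set $x_1=t$ against a smooth bump $\chi$ of integral one gives

$$\varphi_1(t)=\int f(t,s)\chi(s)\,ds-\int\varphi_3(a)\chi(a-t)\,da-\text{const}.$$

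Hence $\varphi_1$ is smooth.

Two things go wrong in a deep network. The level sets are themselves rough, so averaging cannot gain many derivatives. The given edge functions also need not be smooth, since $\varphi^{-1}(\varphi(x_1))$ is smooth for every $C^1$ diffeomorphism $\varphi$. We must therefore construct a different network on the same graph.

**Theorem 1.** *Let a network on $\mathcal A$ compute $f$ on $U$, and let $\kappa\in\{\infty,\omega\}$. Assume:*

- *(A1) $f\in C^\kappa(U)$.*
- *(A2) Every edge function is measurable.*
- *(A3) Every hidden node is $C^1$ on a dense open subset of $U$.*

*Then the set $U_{\rm reg}$ of points at which $f$ has a $C^\kappa$ representation on $\mathcal A$ is open and dense in $U$. If $\kappa=\omega$, then $U\setminus U_{\rm reg}$ has measure zero. In particular,*

$$\mathcal S_1(\mathcal A)=\mathcal S_2(\mathcal A)=\dots=\mathcal S_\infty(\mathcal A).$$

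Condition (A3) holds whenever each edge into a hidden node is $C^1$ on a dense open subset of $\mathbb R$. This covers ReLUs and splines. The edges into the output need only be measurable.

The proof assigns formal derivatives of all orders to the edge functions. Averaging along level sets shows that they obey the chain rule, so they reproduce the true derivatives of $f$. We then remove their infinitely many free parameters and integrate the remaining finite system. Appendix A gives the details.

## 4 Applications

**Motivating example.** Theorem 1 reduces questions about rough networks to questions about analytic ones. For the function in (1), this gives the following result, proved in Appendix B.

**Proposition 1.** *There is no nonempty open set on which $f_\star=\sum_{q=1}^Q\Phi_q\big(\sum_{i=1}^4\varphi_{qi}(x_i)\big)$ with $Q$ finite, $\varphi_{qi}\in C^1$ and $\Phi_q$ measurable.*

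**Approximation rates.** Suppose that a smooth target is computed by a KAN with $C^1$ edges. On a small cube around any point of $U_{\rm reg}$, the bound $O(G^{-k-1})$ of [3] then holds for *every* spline order $k$, with the same depth and width.

**Lower bounds.** Every algebraic differential equation satisfied by all smooth networks on $\mathcal A$ holds for $f$ on $U_{\rm reg}$, and hence on $U$ by continuity. Obstructions of this kind [5, 6] therefore extend to (A2) and (A3), with no loss in network size.

**Violating conditions.** Two natural strengthenings of Theorem 1 are false.

- **Lipschitz nodes.** By [8], $f_\star$ has a two-layer representation on $[0,1]^4$ with Lipschitz inner and continuous outer functions. By Proposition 1, we cannot replace $C^1$ by Lipschitz in (A3).
- **No exceptional set.** Let $g=\exp\circ\sin$, and consider the $C^1$ network
$$u=x_1^2+x_2^2,\qquad v_\pm=x_3\pm|u|^{3/2},\qquad f=g(v_+)+g(v_-), \tag{2}$$
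with the two edges from $x_3$ marked affine. The function $f$ is analytic on $\mathbb R^3$, but has no analytic representation on this architecture at the origin (Appendix B).

## 5 Discussion

**Locality.** The smooth edge functions may differ between neighborhoods. We do not bound the size of these neighborhoods or the derivatives of the edge functions. The theorem therefore improves the exponents of approximation rates without controlling their constants.

**Finite smoothness.** We assume that the target is $C^\infty$. The best edge regularity for a $C^m$ target remains open.

**Multivariate components.** The proof uses that, on a dense open set, the level sets of two nonconstant scalar nodes locally either coincide or cross. Components with several inputs can share some directions and not others, and our argument does not cover them.

## 6 Conclusion

A larger network may be needed to pass from continuous to continuously differentiable edge functions. For a smooth target, all further derivatives are then available on the same graph, locally and outside a nowhere dense set. The exact local expressivity of $C^1$ networks on such targets can thus be studied entirely through smooth networks.

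## A Proof of Theorem 1

**Notation.** $L^0$ denotes real measurable functions modulo null sets. If $u$ is $C^1$ with nonvanishing gradient, preimages of null sets are null, so $\psi(u)$ is well defined for $\psi\in L^0(\mathbb R)$. A *derivation* is an additive map obeying the product rule. Matrices carry the maximum-entry norm.

**Setup.** Besides the theorems of Lusin and Frobenius, we use three standard facts.

- A Lipschitz function on $\mathbb R$ agrees with a $C^1$ function outside a set of arbitrarily small measure [17].
- A Borel subset of $\mathbb R\times\mathbb R^d$ has a measurable projection to $\mathbb R$, and a measurable selection over that projection (Jankov–von Neumann [18]).
- Real solvability of a finite polynomial system over $\mathbb Q$ is determined by the signs of finitely many rational polynomials in its parameters. A finite system of polynomial equations and inequalities over a field $F\subseteq\mathbb R$ that is solvable in an ordered extension of $F$ is solvable in $\mathbb R$ (Tarski–Seidenberg [19]).

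### Step 1. A local normal form

Every nonempty open subset of $U$ contains a ball $B$ with the following properties.

1. Each non-output node is $C^1$ on $B$, and is either constant or has nowhere vanishing gradient.
2. There are nonconstant nodes $u_1,\dots,u_N$ with pairwise independent gradients at every point of $B$.
3. Each nonconstant non-output node equals $h(u_j)$ for some $j$ and some $C^1$ diffeomorphism $h$ of $\mathbb R$.

To see this, use (A3) and shrink a ball finitely often. A gradient either vanishes throughout the ball or is nonzero on a smaller ball. Two nonzero gradients are either parallel throughout or independent on a smaller ball. Choose one $u_j$ from each parallel class. Taking $u_j$ as a coordinate and shrinking once more gives property 3. We fix such a $B$ through Step 5.

The same dichotomy proves the remark after Theorem 1, by induction in topological order. A $C^1$ node is constant or an open map on some smaller ball. In the second case, it maps a still smaller ball into the set where its edges to hidden nodes are $C^1$.

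### Step 2. Formal derivatives in one variable

Call a derivation $\delta$ *local* if $\delta\psi=0$ almost everywhere on $\{\psi=0\}$.

**Lemma 1.** *The ordinary derivative on $C^1(\mathbb R)$ extends to a local derivation $\delta:L^0(\mathbb R)\to L^0(\mathbb R)$.*

*Proof.* The ordinary derivative is local. By Zorn's lemma, it suffices to extend a local derivation $\delta:\mathcal C\to L^0$ from a subalgebra $\mathcal C\supseteq C^1(\mathbb R)$ to $\mathcal C[\psi]$. We ignore null sets throughout.

For $q\in\mathcal C[X]$, let $Z_q$ be the set where $q(\psi)=0$ and the leading coefficient of $q$ is nonzero. Let $S_d$ be the essential union of the $Z_q$ with $\deg q\le d$. If $\deg q\le d$, then all coefficients of $q$ vanish on $\{q(\psi)=0\}\setminus S_d$, as one sees by considering the truncations of $q$.

The set $S_0$ is null. For $d\ge1$, partition $S_d\setminus S_{d-1}$ into countably many sets $T$, each contained in some $Z_p$ with $\deg p=d$. Then $p'(\psi)\ne0$ on $T$. Let $q^\delta$ denote $q$ with $\delta$ applied to its coefficients. Put $\psi^\sharp=-p^\delta(\psi)/p'(\psi)$ on $T$, and $\psi^\sharp=0$ outside $\bigcup_d S_d$. Define

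$$\mathcal Dq=q^\delta(\psi)+q'(\psi)\psi^\sharp .$$

Then $\mathcal D(qs)=q(\psi)\mathcal Ds+s(\psi)\mathcal Dq$.

We claim that $\mathcal Dq=0$ on $\{q(\psi)=0\}$. Outside $\bigcup_dS_d$, the coefficients of $q$ vanish on this set, and the claim follows from locality. On $T$, write $a^iq=sp+r$, where $a$ is the leading coefficient of $p$ and $\deg r<d$. On $T\cap\{q(\psi)=0\}$ we have $r(\psi)=0$, so the coefficients of $r$ vanish and $\mathcal Dr=0$. Since $p(\psi)=\mathcal Dp=0$ there, $a^i\mathcal Dq=0$, which proves the claim.

Thus $q(\psi)\mapsto\mathcal Dq$ is a well-defined local derivation extending $\delta$. ∎

### Step 3. Relations between rough functions come from $C^1$ relations

**Lemma 2.** *Let $c(x)$, $x\in B$, be an $N$-linear form on $\mathbb R^d$ with $C^1$ coefficients, and let $\psi_j:\mathbb R\to\mathbb R^d$ be Borel. Suppose that*

$$c\big(\psi_1(u_1),\dots,\psi_N(u_N)\big)=0$$

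*on a set $E$ of positive measure. Then there are $C^1$ maps $\Pi_j:\mathbb R\to\mathbb R^{d\times d}$ such that, on a subset of $E$ of positive measure,*

$$\Pi_j(u_j)\psi_j(u_j)=\psi_j(u_j)\ \text{ for all }j,\qquad c\big(\Pi_1(u_1)\,\cdot\,,\dots,\Pi_N(u_N)\,\cdot\,\big)=0. \tag{3}$$

*Proof.* **(a) Maximal subspaces.** Consider sets $E'\subseteq E$ of positive measure, together with measurable fields $V_j(t)\subseteq\mathbb R^d$ of subspaces of constant dimensions $r_j$, such that for $x\in E'$,

$$\psi_j(u_j(x))\in V_j(u_j(x)),\qquad c(x)=0\ \text{ on }\ \prod_jV_j(u_j(x)).$$

The spans of the $\psi_j$ give an example, on a subset where their dimensions are constant. Choose an example that maximizes $\sum_jr_j$. Shrinking $E'$ preserves maximality.

After shrinking $E'$ and permuting the coordinates in each factor, $V_j(t)$ is the column space of $\binom{I}{G_j(t)}$ for $t\in u_j(E')$. By Lusin's theorem and a further shrinking, we may take $G_j$ bounded and uniformly continuous on $\mathbb R$.

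We may also assume that $E'$ is compact and so small that, for each $j$, it lies in a $C^1$ chart $X_j:I_j\times\Omega_j\to B$ with $u_j(X_j(t,s))=t$. Here $I_j\times\Omega_j\subset\mathbb R\times\mathbb R^{n-1}$ is a compact box, and the chart extends to a neighborhood of it.

For $l\ne j$, the functions $\tau_t(s)=u_l(X_j(t,s))$ have nonvanishing gradient in $s$. This has two consequences.

- **(F1)** The measure of $\tau_t^{-1}(T)$ is at most a constant times that of $T$, uniformly in $t$.
- **(F2)** If $\sigma_i\to\tau_t$ in $C^1(\Omega_j)$ and $b_i\to b$ weak-\* in $L^\infty(\mathbb R)$, then $b_i\circ\sigma_i\to b\circ\tau_t$ weak-\* in $L^\infty(\Omega_j)$.

For both, cover the domain by finitely many boxes on which one partial derivative in $s$ is bounded away from zero. Fubini's theorem gives (F1). For (F2), it suffices to test against a continuous $\chi$ supported inside one such box. Using $\sigma_i$ as a coordinate gives $\int\chi\,(b_i\circ\sigma_i)=\int k_ib_i$, where the densities $k_i$ have a common bounded support and converge uniformly to the density for $\tau_t$.

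Let $R(x,Z_1,\dots,Z_N)$ list the values of $c(x)$ on all tuples consisting of one column from each $\binom I{Z_l}$. It is polynomial in $Z$ with $C^1$ coefficients. Write $G(x)=(G_l(u_l(x)))_l$. Then

$$R(x,G(x))=0\quad\text{on }E'. \tag{4}$$

The linear maps $A_l(x)=\partial_{Z_l}R(x,G(x))$ are continuous in $x$.

**(b) Full rank along level sets.** For each $j$, almost every $t$ has the following property:

$$\{s:\ X_j(t,s)\in E',\ A_j(X_j(t,s))W=0\}\ \text{ is null for every matrix }W\ne0. \tag{5}$$

Otherwise, since the violating pairs $(t,W)$ form a Borel set, we can select $W(t)\ne0$ measurably on a set of positive measure. Let $w(t)$ be its first nonzero column. By Fubini, $A_j(x)W(u_j(x))=0$ on a subset of $E'$ of positive measure. There, $c(x)$ vanishes when its $j$th argument is $\binom0{w}$ and the others lie in the $V_l$. Since $\binom0w\notin V_j$, adjoining this vector to $V_j$ contradicts maximality.

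**(c) Removing thin level sets.** We find compact sets $J_j\subseteq I_j$ such that $E_*=E'\cap\bigcap_lu_l^{-1}(J_l)$ has positive measure and the slices $Y_j(t)=\{s:X_j(t,s)\in E_*\}$ satisfy:

- For every $t\in J_j$, property (5) holds and $Y_j(t)$ has positive measure.
- The map $t\mapsto\mathbf 1_{Y_j(t)}$ is continuous from $J_j$ to $L^1(\Omega_j)$.

Start with Borel sets $T_j\subseteq I_j$ of full measure on which (5) holds. Cycle through the indices $j$ infinitely often. Each time, delete from $T_j$ every $t$ whose slice of the current set $E'\cap\bigcap_lu_l^{-1}(T_l)$ has measure below $\gamma$. A pair $(j,t)$ is deleted at most once, so Fubini bounds the total volume lost by $O(\gamma)$. For small $\gamma>0$, a set of positive measure survives. By continuity of measure, each surviving $t$ has a final slice of measure at least $\gamma$.

By Lusin's theorem, choose compact $J_j\subseteq T_j$ on which $t\mapsto\mathbf 1_{E'}(X_j(t,\cdot))$ is $L^1$-continuous. If the sets $T_j\setminus J_j$ are small enough, then $E_*$ has positive measure, and by (F1) the slices at $t\in J_j$ retain measure at least $\gamma/2$. For $l\ne j$, the map $t\mapsto\mathbf 1_{J_l}\circ\tau_t$ is weak-\* continuous by (F2). Its values are indicators, so it is $L^1$-continuous. Taking products gives the second property.

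**(d) Each $G_j$ is Lipschitz on $J_j$.** For $\varepsilon>0$, put

$$M=M(\varepsilon)=\max_j\max_{t,t'\in J_j}\frac{|G_j(t')-G_j(t)|}{|t'-t|+\varepsilon}.$$

Suppose that $M\to\infty$ along a sequence $\varepsilon\to0$. We pass to subsequences freely. Let the maximum be attained at $t,t'$ for a fixed $j$, and put $\rho=|t'-t|+\varepsilon$. Boundedness of $G_j$ gives $\rho\to0$, and uniform continuity then gives $M\rho\to0$. We may assume that $t,t'\to t_*\in J_j$, that $(t'-t)/\rho$ converges, and that

$$\frac{G_j(t')-G_j(t)}{M\rho}\to W,\qquad|W|=1.$$

Fix $l\ne j$. Entrywise, define $g(a)=\min_{b\in J_l}\big(G_l(b)+M|a-b|\big)$, truncated at $\pm\|G_l\|_\infty$. Then $g$ is bounded and $M$-Lipschitz, and $\beta=(G_l-g)\mathbf 1_{J_l}$ satisfies $|\beta|\le M\varepsilon\le M\rho$. Hence

$$\Delta_l=\frac{(g+\beta)\circ\tau_{t'}-(g+\beta)\circ\tau_t}{M\rho}$$

is uniformly bounded. We claim that $\Delta_l\to0$ weak-\*.

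The functions $\beta/(M\rho)$ have a weak-\* limit along a subsequence. By (F2), the two terms involving $\beta$ have the same limit and cancel. The terms involving $g$ equal

$$\frac{\tau_{t'}-\tau_t}{\rho}\int_0^1\frac{g'}{M}\big((1-\theta)\tau_t+\theta\tau_{t'}\big)\,d\theta .$$

The first factor converges uniformly. Also $g'/M\to0$ weak-\*, because it is bounded and $g/M\to0$ uniformly. Applying (F2) for each $\theta$, and then dominated convergence, proves the claim.

For $s\in Y_j(t)\cap Y_j(t')$, subtract equation (4) at $x=X_j(t,s)$ from the same equation at $X_j(t',s)$. All increments of the $G_l$ are $O(M\rho)$. Taylor expansion and division by $M\rho$ give, uniformly in $s$,

$$A_j(x)\frac{G_j(t')-G_j(t)}{M\rho}+\sum_{l\ne j}A_l(x)\Delta_l(s)=O(1/M)+O(M\rho).$$

Multiply by the indicator of $Y_j(t)\cap Y_j(t')$, which converges in $L^1$ to that of $Y_j(t_*)$. The coefficients $A_l$ converge uniformly. In the weak limit, $A_j(X_j(t_*,s))W=0$ for almost every $s\in Y_j(t_*)$. This contradicts (5).

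Thus $M(\varepsilon)$ is bounded, and $G_j$ is Lipschitz on $J_j$. Outside a subset of $J_j$ of arbitrarily small measure, it agrees with a $C^1$ function $\hat G_j$. The projections $\Pi_j=\begin{pmatrix}I&0\\ \hat G_j&0\end{pmatrix}$ satisfy (3). ∎

### Step 4. A chain rule for formal derivatives

Let $\mathcal R\subseteq L^0(B)$ be the algebra of finite sums $\sum_ic_i\prod_j\psi_{ij}(u_j)$, with $c_i\in C^1(B)$ and $\psi_{ij}\in L^0(\mathbb R)$.

**Lemma 3.** *For $k=1,\dots,n$, there is a derivation $\tilde\partial_k:\mathcal R\to L^0(B)$ that equals $\partial_k$ on $C^1(B)$ and satisfies $\tilde\partial_k[\psi(u_j)]=(\delta\psi)(u_j)\,\partial_ku_j$.*

*Proof.* Define $\tilde\partial_k$ on expressions by the product rule. We must show that an expression vanishing almost everywhere has a formal derivative vanishing almost everywhere. Write the expression as $c(\psi_1,\dots,\psi_N)$ for a multilinear form $c$, suppressing the arguments $u_j$. Its formal derivative is

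$$(\partial_kc)(\psi_1,\dots,\psi_N)+\sum_jc(\psi_1,\dots,\delta\psi_j,\dots,\psi_N)\,\partial_ku_j. \tag{6}$$

Suppose that (6) is nonzero on a set of positive measure. Lemma 2 gives a subset $E'$ of positive measure on which (3) holds.

The form $c(\Pi_1\cdot,\dots,\Pi_N\cdot)$ is $C^1$ in $x$ and vanishes on $E'$, so its derivative vanishes almost everywhere on $E'$. Evaluating that derivative at $(\psi_1,\dots,\psi_N)$ gives

$$(\partial_kc)(\psi_1,\dots,\psi_N)+\sum_jc(\psi_1,\dots,\Pi_j'\psi_j,\dots,\psi_N)\,\partial_ku_j=0 .$$

By locality, $\delta\psi_j=\Pi_j'\psi_j+\Pi_j\delta\psi_j$ almost everywhere on $\{\psi_j=\Pi_j\psi_j\}$. By (3), the term $\Pi_j\delta\psi_j$ contributes nothing to (6). So (6) vanishes almost everywhere on $E'$, a contradiction. ∎

### Step 5. The target has the derivatives of a smooth network

Introduce variables $y_{e,r}$ for $r\ge1$, standing for $\varphi_e^{(r)}(v_e)$. For affine edges, put $y_{e,r}=0$ when $r\ge2$. Define polynomials $p_{v,k}$ and derivations $D_k$ of $\mathbb Q[y]$ by

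$$p_{x_i,k}=\mathbf 1_{i=k},\qquad p_{v,k}=\sum_{e\text{ into }v}y_{e,1}\,p_{v_e,k},\qquad D_ky_{e,r}=y_{e,r+1}\,p_{v_e,k}. \tag{7}$$

Induction over the nodes gives $D_lp_{v,k}=D_kp_{v,l}$, so the $D_k$ commute. For a multi-index $\alpha\ne0$, obtain $Q_\alpha$ by choosing $k$ with $\alpha_k>0$ and applying the remaining derivatives of $D^\alpha$ to $p_{{\rm out},k}$. The result does not depend on $k$.

If $v_e=h(u_j)$ is nonconstant, put

$$\psi_{e,0}=\varphi_e\circ h,\qquad\psi_{e,r+1}=\delta\psi_{e,r}/h',\qquad y_{e,r}(x)=\psi_{e,r}(u_j(x)).$$

If $v_e$ is constant, put $y_{e,0}(x)=\varphi_e(v_e)$ and $y_{e,r}(x)=0$ for $r\ge1$. In both cases $\tilde\partial_ky_{e,r}=y_{e,r+1}\partial_kv_e$, and the convention for affine edges is respected.

Every non-input node, including the output, is $C^1$ and equals the sum of the $y_{e,0}$ over its incoming edges. Lemma 3 and induction give $\partial_kv=p_{v,k}(y(x))$. Hence $\tilde\partial_k[q(y(x))]=(D_kq)(y(x))$ for every $q\in\mathbb Q[y]$. Every derivative of $f$ is $C^1$, so repeated use of Lemma 3 shows that $y=y(x)$ solves

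$$Q_\alpha(y)=\partial^\alpha f(x)\qquad\text{for all }\alpha\ne0 \tag{8}$$

for almost every $x\in B$. By Step 1, system (8) has a real solution for a dense set of $x\in U$.

### Step 6. An ordered differential field

Call $x_0\in U$ *generic* if every polynomial over $\mathbb Q$ in the derivatives of $f$ has constant sign (positive, negative or zero) near $x_0$. The other points lie in a countable union of boundaries of zero sets. This union is meagre, and it is null if $f$ is analytic. Since $U_{\rm reg}$ is open, it suffices to show that it contains every generic point.

Fix a generic $x_0$. The germs at $x_0$ of rational functions over $\mathbb Q$ in the derivatives of $f$ form a field $F$ of $C^\kappa$ germs, closed under each $\partial_k$. Evaluation at $x_0$ embeds $F$ in $\mathbb R$ and orders it.

By Tarski–Seidenberg, the real solvability of any finite part of (8) does not depend on $x$ near $x_0$. By Step 5, every finite part is therefore solvable at $x_0$. By the compactness theorem, the whole system at $x_0$ is solvable in some ordered field $\mathbb R^*\supseteq\mathbb R$. Let $\sigma:F[y]\to\mathbb R^*$ be evaluation at $x_0$ and at this solution.

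Extend $D_k$ to $F[y]$ by letting it act as $\partial_k$ on $F$. The Taylor map

$$T(q)=\sum_\alpha\sigma(D^\alpha q)\,\frac{\xi^\alpha}{\alpha!}\in\mathbb R^*[[\xi_1,\dots,\xi_n]]$$

is a ring homomorphism. It turns $D_k$ into $\partial/\partial\xi_k$ and annihilates every $Q_\alpha-\partial^\alpha f$. Order power series by the sign of their lexicographically first nonzero coefficient. Then $T$ preserves the order of $F$.

The fraction field $K$ of the image is thus an ordered extension of $F$ with commuting derivations, again written $D_k$. Put $\eta_{e,r}=T(y_{e,r})$, and from now on write $p_{v,k}$ for its image in $K$. The $\eta_{e,r}$ satisfy (7), and $p_{{\rm out},k}=\partial_kf$.

### Step 7. Reduction to finitely many parameters

Let $\mathcal E$ be the set of edges for which the vector $p_{v_e}$ is nonzero. The other edges contribute to no $p_v$. Put

$$K_m=F(\eta_{e,r}:e\in\mathcal E,\ r\le m),\qquad K_0=F.$$

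All $p_{v,k}$ lie in $K_1$, and $D_kK_m\subseteq K_{m+1}$. Let $\Lambda_k=\operatorname{diag}(p_{v_e,k})_{e\in\mathcal E}$, and choose an invertible rational linear combination $\Lambda$ of these matrices.

Let $\Theta_m\subseteq K^{\mathcal E}$ be the $K$-space of vectors $(\vartheta\eta_{e,m})_e$, where $\vartheta:K_m\to K$ is a derivation vanishing on $K_{m-1}$. For $m\ge1$,

$$\Lambda_k\Theta_{m+1}\subseteq\Theta_m .$$

Indeed, suppose that $\vartheta:K_{m+1}\to K$ vanishes on $K_m$. Then $\vartheta\circ D_k$ is a derivation on $K_m$ that vanishes on $K_{m-1}$, and it sends $\eta_{e,m}$ to $p_{v_e,k}\,\vartheta\eta_{e,m+1}$.

It follows that $\dim\Theta_m$ is nonincreasing. Choose $m\ge1$ with $\dim\Theta_{m+1}=\dim\Theta_m$. Then $\Lambda\Theta_{m+1}=\Theta_m$, so each $\Lambda^{-1}\Lambda_k$ preserves $\Theta_{m+1}$.

Put $L=K_{m+1}$. Choose $\mathcal W\subseteq\mathcal E$ such that $(\eta_{e,m+1})_{e\in\mathcal W}$ is a transcendence basis of $L$ over $K_m$. In characteristic zero, a derivation over $K_m$ can be prescribed freely on this basis. So there is $\theta\in\Theta_{m+1}$ with $\theta_e=\Lambda_{ee}\eta_{e,m+2}$ for $e\in\mathcal W$.

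Let $\vartheta_k$ be the derivation corresponding to $\Lambda^{-1}\Lambda_k\theta$, and put $\tilde D_k=D_k-\vartheta_k:L\to K$. Then $\tilde D_k=D_k$ on $K_m$, and

$$\tilde D_k\eta_{e,m+1}=p_{v_e,k}\big(\eta_{e,m+2}-\theta_e/\Lambda_{ee}\big), \tag{9}$$

which is zero for $e\in\mathcal W$.

Thus $\tilde D_k$ maps $K_m$ and the transcendence basis into $L$. Since $L$ is algebraic over the field they generate, $\tilde D_kL\subseteq L$.

These derivations commute. Their commutator is a derivation that vanishes on $F$ and on the transcendence basis. It also vanishes on $\eta_{e,r}$ for $r\le m$, because

$$\tilde D_l\tilde D_k\eta_{e,r}=(\tilde D_l\eta_{e,r+1})\,p_{v_e,k}+\eta_{e,r+1}D_lp_{v_e,k}$$

is symmetric in $k,l$ by (7) and (9). Hence it vanishes on $L$.

### Step 8. Integration

The ordered field $L$ is finitely generated over $F$. Write $L=F(t_1,\dots,t_d,z)$, where $t$ is a transcendence basis and $z$ satisfies an irreducible polynomial relation $P(t,z)=0$ over $F$. Choose a nonzero $H\in F[t,z]\subseteq L$ such that $S=F[t,z,1/H]$ contains the finitely many elements

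$$\tilde D_kt_i,\quad\tilde D_kz,\quad\eta_{e,1},\quad\eta_{e,2},\quad1/\Lambda_{ee},\quad1/\partial_zP\qquad(e\in\mathcal E).$$

The ring $S$ is closed under each $\tilde D_k$.

The system $P=0$, $H\ne0$ is solvable in $L$, so it has a real solution $(t_0,z_0)$. Evaluation there is a homomorphism $S\to\mathbb R$, so $\partial_zP\ne0$ at this point. Now read the coefficients in $F$ as germs in $x$. Near $(x_0,t_0,z_0)$, the equation $P=0$ defines a $C^\kappa$ manifold with coordinates $(x,t)$, and each element of $S$ defines a $C^\kappa$ germ on it.

On this manifold, the vector fields

$$\frac{\partial}{\partial x_k}+\sum_i(\tilde D_kt_i)\frac{\partial}{\partial t_i}$$

act on $S$ as $\tilde D_k$. This holds on $F$ and $t$ by definition, and on $z$ by differentiating $P=0$. The fields commute, since their brackets annihilate all coordinates. Frobenius' theorem gives an integral manifold that is a $C^\kappa$ graph over a neighborhood of $x_0$. Restriction to it gives a homomorphism $\pi$ from $S$ to the $C^\kappa$ germs at $x_0$, which fixes $F$ and satisfies $\pi\tilde D_k=\partial_k\pi$.

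We build the new network in topological order, maintaining $\nabla v=\pi(p_v)$. This holds for the inputs. For $e\in\mathcal E$, the germ $\pi(\Lambda_{ee})$ is invertible, so $\nabla v_e(x_0)\ne0$. Moreover,

$$\nabla\pi(\eta_{e,1})=\pi(\eta_{e,2})\,\nabla v_e.$$

Taking $v_e$ as a coordinate shows that $\pi(\eta_{e,1})=\varphi_e'(v_e)$ for some $C^\kappa$ function $\varphi_e$. If $e$ is marked, then $\eta_{e,2}=0$ and $\varphi_e$ is affine. For $e\notin\mathcal E$, put $\varphi_e=0$. By (7), the next node again satisfies $\nabla v=\pi(p_v)$.

The output has gradient $\pi(p_{\rm out})=\nabla f$. Adding a constant to one of its edges gives a $C^\kappa$ representation of $f$ on $\mathcal A$ at $x_0$. Applying this result within each neighborhood on which a $C^1$ representation holds gives $\mathcal S_1(\mathcal A)=\mathcal S_\infty(\mathcal A)$. ∎

## B Details about the examples

An analytic function of two variables has *finite rank* if it is a finite sum $\sum_ie_i(a)k_i(y)$ with analytic factors. Equivalently, its sections at fixed $y$ span a finite-dimensional space. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. The function $\Phi(a+y)$ has finite rank exactly when $\Phi$ is an exponential polynomial.

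The function $g=\exp\circ\sin$ is not an exponential polynomial, because $g^{(r)}/g$ is a trigonometric polynomial of degree exactly $r$.

**Lemma 4.** *Let $u_j$ and $c_{jr}$ be analytic near a point of $\mathbb R^2$. Suppose that, at this point, the $du_j$ are nonzero and pairwise independent, and $c_{jr_j}\ne0$. Then the tuples of analytic germs $(\Psi_j)_{j\le N}$ satisfying*

$$\sum_j\sum_{r\le r_j}c_{jr}\,\Psi_j^{(r)}(u_j)=0$$

*form a finite-dimensional space.*

*Proof.* The $m$th differential of the left side is $\sum_jc_{jr_j}\Psi_j^{(r_j+m)}(du_j)^m$, plus terms involving lower derivatives of each $\Psi_j$. For $m\ge N-1$, the forms $(du_j)^m$ are linearly independent. So finitely many Taylor coefficients determine all the others. ∎

**Lemma 5.** *Let $b_q$ and $\Phi_q$ be analytic, with the $b_q$ and their pairwise differences nonconstant. If $\sum_q\Phi_q(a+b_q(y))$ has finite rank on a rectangle, then each $\Phi_q$ is an exponential polynomial on the range of its argument.*

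*Proof.* Write the sum as $\sum_{i\le R}e_i(a)k_i(y)$, with the $k_i$ linearly independent. Work near a point where the $b_q'$ are nonzero and distinct and the Wronskian of the $k_i$ is nonzero. There, a monic linear differential operator in $y$ of order $R$ annihilates all the $k_i$. Applying it gives

$$\sum_q\sum_{r\le R}c_{qr}(y)\,\Phi_q^{(r)}(a+b_q(y))=0,\qquad c_{qR}=(b_q')^R.$$

Differentiation in $a$ shows that $(\Phi_q^{(i)})_q$ solves the same equation for every $i$. By Lemma 4, these tuples are linearly dependent. The resulting differential equation extends by analyticity. ∎

**Proof of Proposition 1.** By Theorem 1, we may assume that the representation is analytic on a box where $x_1x_2\ne0$. Use the coordinates $X_i=x_i^2$ for $i=1,2$, put $y=x_3$, and fix $x_4$. We obtain

$$g(X_1+X_2)\,h(y)=\sum_q\Phi_q\big(a_q(X)+b_q(y)\big),\qquad a_q=a_{q1}(X_1)+a_{q2}(X_2), \tag{10}$$

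with $h$ nonconstant. Call $q$ *mixed* if both $a_{q1}$ and $a_{q2}$ are nonconstant. Shrink the box so that every nonconstant $a_{qi}$ has nonvanishing derivative. As in Step 1, group the nonconstant $a_q$, together with $X_1+X_2$, into parallel classes.

If $q$ is mixed and $a_{q'}$ is in its class, then $a_{q'1}'/a_{q1}'=a_{q'2}'/a_{q2}'$. The two sides depend on different variables, so $a_{q'}$ is an affine function of $a_q$. After rescaling, all terms in a mixed class $C$ therefore have the same inner function $a_C$. Merge terms of $C$ whose $b_q$ differ by a constant.

For each fixed $y$, equation (10) is a relation $\sum_j\Psi_j(u_j(X))=0$ with one $u_j$ per class. Terms with constant $a_q$ are absorbed into one of the $\Psi_j$. By Lemma 4, these relations lie in a finite-dimensional space that does not depend on $y$.

For a mixed class $C$, the sum $\sum_{q\in C}\Phi_q(a+b_q(y))$ differs from the corresponding $\Psi_j(a)$ by at most a constant and a multiple of one fixed function. It therefore has finite rank. Terms with constant $b_q$ have rank at most one. By Lemma 5, $\Phi_q$ is an exponential polynomial whenever $q$ is mixed and $b_q$ is nonconstant.

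Every term on the right of (10) is now either independent of $y$, or of finite rank in $(X_1,X_2)$ for each fixed $y$. Subtract (10) at two values of $y$ where $h$ differs. This shows that $g(X_1+X_2)$ has finite rank, a contradiction. ∎

**The exceptional set in (2).** The function $g(x_3+s)+g(x_3-s)$ is entire and even in $s$. Hence $f$ is an entire function of $x_3$ and $u^3$.

An analytic representation on this architecture at the origin would have the form

$$f=\sum_{i=1}^2\Phi_i\big(w_ix_3+A_i(x_1,x_2)\big),$$

with $\Phi_i$ and $A_i$ analytic. We may normalize so that $A_i(0)=0$ and $w_i\in\{0,1\}$.

Restrict to $(x_1,x_2)=t\nu$, for a unit vector $\nu$ and small $t>0$. There $f=g(x_3+t^3)+g(x_3-t^3)$. Subtract the two representations and merge terms with equal shifts. Terms with $w_i=0$ or constant shift have rank at most one. Since $g$ is not an exponential polynomial, Lemma 5 forces $w_1=w_2=1$ and

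$$\{A_1(t\nu),A_2(t\nu)\}=\{t^3,-t^3\}.$$

The cubic Taylor term of $A_1$ thus takes only the values $\pm1$ on the unit circle. This is impossible for an odd continuous function. ∎
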